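# Local-to-Global Amplification in Two-Label Graphical Channel Models: Arbitrary Symmetric Kernels and the Critical Arity

Claude

*Autonomous unpublished manuscript*

## Abstract

In a graphical channel model, the hidden labels of $n$ vertices are observed through independent noisy measurements of all $k$-subsets. Local-to-global amplification is the principle that all labels can be recovered once each of them can be reliably recovered given the others. Kim established it for two labels and fixed $k$, under two regularity assumptions on the kernel.

We determine how far the principle extends. The labels are i.i.d. $\mathrm{Ber}(\rho)$ with $\rho\le 1/2$ fixed, the arity is $k=n^{o(1)}$, and the kernel is known and symmetric but otherwise arbitrary. Let $I$ be the Chernoff exponent of the single-vertex test and $H$ the binary entropy. We show that exact recovery (up to a global switch if $\rho=1/2$) is impossible when $I\le(1-\epsilon)\log n$, and achievable when $I\ge(1+\epsilon)\max\{\log n,\,kH(\rho)/\rho\}$. The constant $H(\rho)/\rho$ is best possible. Thus the local threshold is correct for all kernels up to the critical arity $\rho\log n/H(\rho)$, and not beyond it.

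When $k$ is at most $1-\epsilon$ times the critical arity, we also give a necessary and sufficient condition: with high probability, the truth must beat every labeling within Hamming distance two by a fixed margin. Distance one does not suffice, even for graphs. All results concern statistical limits only.

## 1 Introduction

Many clustering and decoding problems ask for hidden labels, given independent measurements that each involve a few of them. Graphical channels, introduced by Abbe and Montanari [3], describe such problems in a common language. They include stochastic block models (SBMs), spiked tensor models, planted constraint satisfaction and low-density generator matrix codes.

As an example, consider the SBM with two symmetric communities. The label of a vertex cannot be recovered if its neighborhood is misleading even after all other labels are revealed. Remarkably, this is the only obstruction to exact recovery [2, 11]. Abbe [1] calls the phenomenon *local-to-global amplification*. We address two questions about it.

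- Does amplification need any regularity of the channel?
- How large can the hyperedges be before it breaks down?

### 1.1 Exact recovery: An overview

For graphs, sharp thresholds are known for the general SBM [4], for labeled edges [14], and for homogeneous models with general interactions [6]. Non-homogeneous edge distributions are treated in [7], assuming that a rescaled divergence has a strictly concave limit. For Bernoulli hyperedges of bounded size and several communities, see [8, 15].

The closest work is the thesis of Kim [10, Theorems 4.9, 4.11 and Corollary 4.12]. It treats two labels, fixed $k$ and a general symmetric kernel, under two assumptions. Assumption $(\mathsf A_1)$ requires the rescaled Chernoff divergences of every real order to have finite limits, which excludes hard constraints. Assumption $(\mathsf A_2)$ postulates that Chernoff bounds are tight and that near-ties are negligible. Kim asks whether $(\mathsf A_2)$ is needed.

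For growing $k$, Ahn, Lee and Suh [5, Theorem 3] study noisy parity measurements. They determine the sample complexity up to a constant factor, which is $5/2$ when $k=o(\log n)$. They also observe that a capacity bound takes over when $k$ is of order $\log n$. We locate this change with a sharp constant, in the worst case over all kernels.

### 1.2 Description of the model

Fix $\rho\in(0,1/2]$ and write $H=H(\rho)=-\rho\log\rho-(1-\rho)\log(1-\rho)$. **Throughout, $2\le k=k(n)\le n^{o(1)}$.**

Let $V=[n]$, and let $X\in\{0,1\}^V$ have i.i.d. $\mathrm{Ber}(\rho)$ entries, with law $\pi$. For $e\in\binom Vk$, let $x[e]\in\{0,1\}^k$ list the labels of $e$ in increasing order of the vertices. A *kernel* is a family $(q_z)_{z\in\{0,1\}^k}$ of probability densities on a $\sigma$-finite measure space. Both the kernel and the space may depend on $n$. Given $X=x$, we observe $Y=(Y_e)$ with density
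$$P_x(y)=\prod_{e}q_{x[e]}(y_e).$$

We assume only that the kernel is known and *exchangeable*. This means that for each permutation $\sigma$ of $[k]$ there is a measure-preserving bijection $\tau_\sigma$ with $q_{z\circ\sigma}=q_z\circ\tau_\sigma$ for all $z$. Symmetric kernels, as in [10], are the case $\tau_\sigma=\mathrm{id}$. Every kernel becomes exchangeable if each hyperedge is read in a uniformly random, revealed order.

Let $x^S$ be $x$ with the labels in $S$ flipped, let $\bar x=x^V$, and let $|x|$ be the number of ones. Put $[x]=\{x\}$ if $\rho<1/2$, and $[x]=\{x,\bar x\}$ if $\rho=1/2$. Define
$$p_{\rm global}=\min_{\hat x}\ \mathbb P\big(\hat x(Y)\notin[X]\big).$$
Exact recovery is *achievable* if $p_{\rm global}\to0$, and *impossible* if $p_{\rm global}\to1$. Local failures are measured by
$$w(x)=\pi(x)P_x(Y),\qquad L_T=\log\frac{w(X^T)}{w(X)},\qquad M_r=\max_{1\le|T|\le r}L_T .$$

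Let $Z\sim\mu:=\mathrm{Ber}(\rho)^{\otimes k}$. Obtain $Z^0$ and $Z^1$ by setting one uniformly chosen coordinate of $Z$ to $0$ and to $1$. With $N=\binom{n-1}{k-1}$ and $c_\alpha(a,b)=\alpha a+(1-\alpha)b-a^\alpha b^{1-\alpha}\ge 0$, set
$$I(\alpha)=N\,\mathbb E\int c_\alpha(q_{Z^0},q_{Z^1}),\qquad I=\sup_{0<\alpha<1}I(\alpha),\qquad B=I(1/2).$$
By the AM–GM inequality,
$$c_\alpha(a,b)+c_\alpha(b,a)\le(\sqrt a-\sqrt b)^2,\qquad\text{so}\qquad B\le I\le 2B.\tag{1.1}$$

### 1.3 Main results

Fix $\epsilon\in(0,1)$ and $\gamma>0$. We first give the threshold.

**Theorem 1.1 (Threshold).** *For every sequence of exchangeable kernels:*

1. *If $I\le(1-\epsilon)\log n$, then exact recovery is impossible.*
2. *If $I\ge(1+\epsilon)\max\{\log n,\ kH/\rho\}$, then exact recovery is achievable. If in addition $I=O(\log n)$, then $p_{\rm global}=n^{1+o(1)}e^{-I}$.*

The two bounds match up to the *critical arity*
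$$k_*=\frac{\rho}{H(\rho)}\log n,$$
which equals $\log_4 n$ for uniform labels. Below it, we can also handle the critical window.

**Theorem 1.2 (Amplification).** *Let $k\le(1-\epsilon)k_*$. For every sequence of exchangeable kernels,*
$$\Big(1-\frac2n\Big)\mathbb P(M_2>0)\ \le\ p_{\rm global}\ \le\ (1+o(1))\,\mathbb P(M_2\ge-\gamma)+n^{-\omega(1)}.$$
*Exact recovery is achievable if and only if $\mathbb P(M_2\ge-\gamma)\to0$. If $B\ge(\frac12+\epsilon)I$, both statements also hold with $M_1$ in place of $M_2$.*

One symmetric kernel shows that neither $k_*$ nor the radius two can be improved. The *independent-set kernel* has $q_z=\mathrm{Ber}(p)$ for $z\ne(1,\dots,1)$ and $q_{(1,\dots,1)}=\mathrm{Ber}(0)$.

**Theorem 1.3 (Limitations).** *For the independent-set kernel:*

1. *If $I\le(1-\epsilon)kH/\rho$, then exact recovery is impossible.*
2. *If $k\ge(1+\epsilon)k_*$ and $p$ is chosen so that $I=(1+\epsilon/2)\log n$, then $\mathbb P(M_2\ge-\gamma)\to0$, yet exact recovery is impossible.*
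3. *If $k=2$ and $\rho np=\log n+\frac12\log\log n$, then $\mathbb P(M_1\ge-\gamma)\to0$, yet exact recovery is impossible.*

Let us compare with [10]. Under $(\mathsf A_1)$, the ratio $I/\log n$ tends to the constant that determines the threshold there. So Theorem 1.1 gives that threshold and its error exponent without either assumption, and for growing $k$.

Also, under $(\mathsf A_1)$ the limit of $I(\alpha)/\log n$ is concave and has its maximum inside $(0,1)$. This forces $B\ge(\frac12+\epsilon)I$ for some $\epsilon>0$. Theorem 1.2 then gives single-vertex amplification, with an arbitrarily small margin $\gamma$ in place of $(\mathsf A_2)$. Without $(\mathsf A_1)$, the single-vertex statement is false by Theorem 1.3(3).

### 1.4 Proof overview

The lower bound (Section 3) follows the genie-aided approach of [1, 2, 10]. A tilting argument in the style of [13] shows that the Chernoff exponent is always tight at the scale $\log n$.

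For the upper bound (Section 4), we split the wrong labelings into far and near ones. Far labelings are compared with an averaged reference likelihood, as in random coding [9]. The new ingredient is Lemma 4.4, an inequality on the hypercube which converts the local exponent $I$ into a global exponent $\rho nI/k$.

A near maximizer must beat its own neighbors, an observation used in a similar way in [10, Lemma 4.15]. If the truth also beats its neighbors within distance two, then the wrong vertices have to interact in groups of at least three. We show that this is too costly.

Theorem 1.3 is proved in Section 5.

## 2 Preliminaries

We take $n$ large. The letter $C$ denotes constants independent of $n$, and error terms are uniform over the labelings and vertex sets considered. Write
$$F(z)=\sqrt{q_z},\qquad h(z,z')=\frac12\int\big(F(z)-F(z')\big)^2,\qquad d(x,x')^2=\sum_e h(x[e],x'[e]).$$
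Both $\sqrt h$ and $d$ satisfy the triangle inequality, and $\int\sqrt{P_xP_{x'}}\le e^{-d(x,x')^2}$. By exchangeability, $d$ is invariant under permutations of $V$. When $\rho=1/2$, we also use
$$\Gamma=\binom nk\,\mathbb E\,h(Z,\bar Z).$$

Call $x$ *typical* if $\big||x|-\rho n\big|\le n^{0.9}$, and *balanced* if $\big||x|-\rho n\big|\le2n^{0.9}$. By Hoeffding's inequality, $X$ is typical with probability $1-n^{-\omega(1)}$.

Let $x$ be balanced and put $\kappa=2k/(\rho n)$. Consider a uniformly random ordered tuple of at most $k$ distinct vertices of $V$, or of $V\setminus\{v\}$. We use two facts.

- Each label pattern appears with $1+o(1)$ times its probability under i.i.d. $\mathrm{Ber}(\rho)$ labels, because $(1+O(n^{-0.1}))^k=1+o(1)$.
- Given its pattern, the tuple contains $j$ prescribed vertices with probability at most $\kappa^j$.

**Lemma 2.1.** *Let $x$ be balanced and $v\in U\subseteq V$. Let $x_{(b)}$ be $x$ with the label of $v$ set to $b$.*

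*(a) Uniformly in $\alpha$, the sum $\sum_{e\cap U=\{v\}}\int c_\alpha(q_{x_{(0)}[e]},q_{x_{(1)}[e]})$ lies between $(1-o(1))(1-\kappa|U|)I(\alpha)$ and $(1+o(1))I(\alpha)$.*

*(b) $\sum_{e\supseteq U}h(x[e],x^{\{v\}}[e])\le2B\kappa^{|U|-1}$.*

*(c) If $\rho=1/2$, then $\sum_{e\supseteq U}h(x[e],\bar x[e])\le2(k\Gamma/n)\kappa^{|U|-1}$.*

*(d) If $I=O(\log n)$, then $\max_{z,z'}h(z,z')=o(1)$.*

*Proof.* By exchangeability, the summands do not depend on how $e$ is ordered. Each sum is therefore $N$ times an expectation over a random $(k-1)$-tuple in $V\setminus\{v\}$, and (a)–(c) follow from the two facts. In (c) we use that $\mathbb E[h(Z,\bar Z)\mid Z_k=b]$ does not depend on $b$.

For (d), adjacent $z,z'$ satisfy $N\rho^{k-1}h(z,z')\le B$, and
$$N\rho^{k-1}\ge\Big(\frac{\rho(n-1)}{k-1}\Big)^{k-1}\ge n^{1-o(1)}.\tag{2.1}$$
Passing to arbitrary $z,z'$ costs a factor of at most $k^2$. □

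## 3 Lower bound: Impossibility

### 3.1 Local recovery: Binary hypothesis testing

**Lemma 3.1.** *Let $I=O(\log n)$, let $x$ be balanced, and let $v\in U$ with $\kappa|U|=o(1)$. Let $P_b$ be the law of $(Y_e:e\cap U=\{v\})$ under $x_{(b)}$. Then $\int\min(P_0,P_1)=n^{o(1)}e^{-I}$.*

*Proof.* Let $\Lambda(\alpha)=\log\int P_0^\alpha P_1^{1-\alpha}$. This function is smooth, convex and nonpositive on $(0,1)$. By Lemma 2.1(a,d), $\Lambda(\alpha)=-(1+o(1))I(\alpha)$ uniformly in $\alpha$. The upper bound follows from $\min(a,b)\le a^\alpha b^{1-\alpha}$.

Fix $\eta\in(0,1/4)$, and let $\alpha$ minimize $\Lambda$ on $[\eta,1-\eta]$. Under the density $e^{-\Lambda(\alpha)}P_0^\alpha P_1^{1-\alpha}$, the variable $L=\log(P_0/P_1)$ is a sum of independent terms and has mean $\Lambda'(\alpha)$. Its variance is at most $C_\eta B$, since $t^\alpha\log^2t\le C_\eta(\sqrt t-1)^2$ and each factor of the density has normalizing constant $1-o(1)$.

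The function $\varphi(t)=\alpha t_++(1-\alpha)t_-$ is $1$-Lipschitz. By Jensen's inequality,
$$\log\int\min(P_0,P_1)=\Lambda(\alpha)+\log\mathbb E\,e^{-\varphi(L)}\ge\Lambda(\alpha)-\varphi(\Lambda'(\alpha))-\sqrt{C_\eta B}.$$
If $\alpha$ is interior, then $\Lambda'(\alpha)=0$. If $\alpha=\eta$, convexity gives
$$0\le\Lambda'(\eta)\le\frac{\Lambda(1/2)-\Lambda(\eta)}{1/2-\eta}\le4|\Lambda(\eta)|.$$
The case $\alpha=1-\eta$ is symmetric. In all cases $\varphi(\Lambda'(\alpha))\le4\eta|\Lambda(\alpha)|$. The lower bound is thus at least $-(1+4\eta+o(1))I-o(\log n)$, and $\eta$ is arbitrary. □

### 3.2 From local failure to global failure

**Proposition 3.2.** *If $I=O(\log n)$, then $\mathbb P(M_1\ge-\gamma)\ge\frac12\min\{1,n^{1-o(1)}e^{-I}\}$. If $I\le(1-\epsilon)\log n$, then the number of $v$ with $L_{\{v\}}\ge-\gamma$ tends to infinity in probability.*

*Proof.* Condition on a typical $X=x$. Choose $U$ with $m=\lfloor n/(k\log^2n)\rfloor$ vertices of each label. For $v\in U$ write $L_{\{v\}}=L'_v+L''_v$, where $L'_v$ collects the prior term and the edges with $e\cap U=\{v\}$. The variables $L'_v$ are independent of each other and of the family $(L''_v)_{v\in U}$.

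All $v\in U$ give equivalent pairs $(P_0,P_1)$ in Lemma 3.1. The event $L'_v\ge0$ is $\{\rho P_1\ge(1-\rho)P_0\}$ if $x_v=0$, and $\{\rho P_1\le(1-\rho)P_0\}$ if $x_v=1$. These two sets cover the sample space. Hence the expected number of $v$ with $L'_v\ge0$ is at least
$$m\int\min(P_0,P_1)=n^{1-o(1)}e^{-I}.$$

For any densities $P,P'$ we have $P(P'<e^{-\gamma}P)\le(1-e^{-\gamma/2})^{-2}\int(\sqrt P-\sqrt{P'})^2$. Squared Hellinger distance is subadditive over products. So Lemma 2.1(b) gives
$$\mathbb P(L''_v<-\gamma)\le CB\kappa|U|=o(1).$$
Now condition on $(L'_v)_{v\in U}$. The first claim follows by considering the first $v$ with $L'_v\ge0$. For the second, the number of such $v$ tends to infinity in probability. By Markov's inequality, with probability $1-o(1)$ at least half of them have $L''_v\ge-\gamma$. □

*Proof of Theorem 1.1(1).* The posterior mass of $X$ is at most $1/\sum_v e^{L_{\{v\}}}$, which tends to zero in probability. For any estimator $\hat x$ and any $t>0$, the event that $X\in[\hat x]$ and $X$ has posterior mass at most $t$ has probability at most $2t$. Hence $p_{\rm global}\to1$. □

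**Lemma 3.3.** *For every kernel,*
$$p_{\rm global}\ge\Big(1-\frac2n\Big)\max\Big\{\mathbb P(M_2>0),\ \frac{\mathbb P(M_2\ge-\gamma)}{1+e^\gamma}\Big\}.$$

*Proof.* Reveal the label of a uniformly random vertex $v_0$. This resolves a global switch, so the resulting maximum a posteriori estimator $\tilde x$ satisfies $\mathbb P(\tilde x\ne X)\le p_{\rm global}$.

Define $M'$ like $M_2$, using only sets that avoid $v_0$. Given $(X,Y)$, we have $M'=M_2$ with probability at least $1-2/n$. If $M'>0$, then $\tilde x\ne X$. If $M'\ge-\gamma$ and $\tilde x=X$, then the posterior mass $t$ of $\tilde x$ satisfies $t\le e^\gamma(1-t)$. This last event therefore has probability at most $e^\gamma\,\mathbb E(1-t)\le e^\gamma p_{\rm global}$. □

## 4 Upper bound: Achievability

Let $\hat x$ maximize $w$ over all balanced labelings. Let $\operatorname{dist}(x,x')$ be the Hamming distance from $x'$ to $\{x,\bar x\}$. If $\rho<1/2$ and $x$ is balanced, then no balanced labeling lies within distance $n^{0.9}$ of $\bar x$. The theorems follow from two propositions.

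**Proposition 4.1 (Far labelings).** *Suppose $I\ge(1-o(1))\log n$ and $I\ge(1+\epsilon)kH/\rho$. Then $\mathbb P(\operatorname{dist}(X,\hat x)>n^{0.9})=n^{-\omega(1)}$. If also $I/\log n\to\infty$, then $\mathbb P(\hat x\notin[X])=n^{-\omega(1)}$.*

**Proposition 4.2 (Near labelings).** *Suppose $I/\log n\to c\in[1,\infty)$. Let $r\in\{1,2\}$ satisfy $\liminf B/\log n>1/(r+1)$. Then*
$$\mathbb P\big(1\le\operatorname{dist}(X,\hat x)\le n^{0.9},\ M_r<-\gamma\big)\le n^{1+o(1)}e^{-(r+1)B}+n^{0.995}e^{-I}.$$

*Proof of Theorem 1.1(2).* Passing to subsequences, assume $I/\log n\to c\in(1,\infty]$. Proposition 4.1 settles $c=\infty$.

Let $c<\infty$. For typical $x$ we have $P_x(L_{\{v\}}\ge-\gamma)\le C\int\min(P_0,P_1)$, in the notation of Lemma 3.1 with $U=\{v\}$. Hence $\mathbb P(M_1\ge-\gamma)\le n^{1+o(1)}e^{-I}$. Since $2B\ge I$, Proposition 4.2 applies with $r=1$, and together with Proposition 4.1 it gives $p_{\rm global}\le n^{1+o(1)}e^{-I}$. Proposition 3.2 and Lemma 3.3 give the matching lower bound. □

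*Proof of Theorem 1.2.* Lemma 3.3 gives the lower bound and the necessity of the condition. Both carry over to $M_1$, because $M_1\le M_2$. It remains to prove the upper bound, and we may assume $I/\log n\to c\in[0,\infty]$.

If $c<1$, then $\mathbb P(M_1\ge-\gamma)\to1$ and there is nothing to prove. If $c\ge1$, then Proposition 4.1 applies, since $kH/\rho\le(1-\epsilon)\log n$. This settles $c=\infty$.

For $1\le c<\infty$, Proposition 3.2 gives $\mathbb P(M_1\ge-\gamma)\ge n^{1-c-o(1)}$. With $r=2$, the bound in Proposition 4.2 is smaller than this by a power of $n$, because $3B\ge3I/2$. The same holds with $r=1$ when $2B\ge(1+2\epsilon)I$. □

*Remark.* Let $\rho=1/2$. For typical $x$ we have $P_x(\hat x=\bar x)\le e^{-(1-o(1))\Gamma}$. So the global switch is also recovered when $\Gamma\to\infty$, which includes the strongly asymmetric models of [10].

### 4.1 Far labelings: Proof of Proposition 4.1

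We begin with a crude bound that uses only symmetry.

**Lemma 4.3.** *Let $m_0=\lfloor\rho n/(200k)\rfloor$. For balanced $x,x'$ with $s=\operatorname{dist}(x,x')$,*
$$d(x,x')^2\ge0.48\,B\min\{s/2,\ m_0\}.$$

*Proof.* Let $n_{ab}$ count the vertices with $(x_v,x'_v)=(a,b)$. Then
$$\min(n_{00},n_{01})+\min(n_{10},n_{11})=\min(s,\ |x'|,\ n-|x'|).$$
So for some $a$, the integer $m=\min(n_{a0},n_{a1},m_0)$ is at least $\min(s/2,m_0)$.

Exchange $m$ vertices of type $(a,0)$ with $m$ vertices of type $(a,1)$. This permutation fixes $x$. It sends $x'$ to a labeling $x''$ which differs from $x'$ on a set $U$ of size $2m$, and $\kappa|U|\le0.02$. By Lemma 2.1(a),
$$1.92\,mB\le d(x',x'')^2\le\big(d(x',x)+d(x,x'')\big)^2=4d(x,x')^2.\qquad\square$$

The sharp constant comes from the next inequality. For $g:\{0,1\}^k\to\mathbb R$, put $\mathcal D(g)=\mathbb E\big(g(Z^1)-g(Z^0)\big)^2$.

**Lemma 4.4.** *Let $f,g\ge0$ and $\ell$ be real functions on $\{0,1\}^k$. For $\alpha,\eta\in(0,1)$,*
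$$\mathbb E\,c_\alpha\big(f(Z^0)^2,f(Z^1)^2\big)\le(1+\eta)\frac{k+1}{k\rho}\,\mathbb E_\mu\Big[(f-\ell)^2+f(\sqrt f-\sqrt g)^2\Big]+\frac2\eta\big(\mathcal D(\ell)+\mathcal D(g)\big).$$

*Proof.* We first claim that for any functions $u,v$,
$$\mathbb E\big(u(Z^0)+v(Z^1)\big)^2\le\frac{k+1}{k\rho}\,\mathbb E_\mu(u^2+v^2).\tag{4.1}$$
A pair $(z^0,z^1)$ has probability $\frac{\mu(z^0)}{k(1-\rho)}=\frac{\mu(z^1)}{k\rho}$. If $|z^0|=t$, the Cauchy–Schwarz inequality gives
$$\big(u(z^0)+v(z^1)\big)^2\le\frac{k+1}{k-t}u(z^0)^2+\frac{k+1}{t+1}v(z^1)^2.$$
The point $z^0$ is the lower end of $k-t$ pairs, and $z^1$ is the upper end of $t+1$ pairs. Summing over pairs and using $\rho\le1-\rho$ proves (4.1).

Assume $\alpha\ge1/2$. The other case follows by exchanging the roles of the two ends. We claim that for $a,b\ge0$,
$$c_\alpha(a^2,b^2)\le\alpha(a-b)_+^2+(1-\alpha)(b-a)_+^2+a(\sqrt b-\sqrt a)_+^2.\tag{4.2}$$
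For $a\ge b>0$, this is Bernoulli's inequality $t^{2\alpha}\ge1+2\alpha(t-1)$ at $t=a/b$. For $b=0$ it is an equality. For $a<b$, it follows from (1.1) and the identity
$$c_\alpha(a^2,b^2)=(1-\alpha)(a-b)^2+a\,c_{2\alpha-1}(a,b).$$

Take $a=f(Z^0)$ and $b=f(Z^1)$, and let $R=f-\ell$. Then
$$(a-b)_+\le R_+(Z^0)+R_-(Z^1)+|\ell(Z^1)-\ell(Z^0)|.$$
The same bound holds for $(b-a)_+$ with $R_+$ and $R_-$ exchanged.

Next let $W=\sqrt f(\sqrt f-\sqrt g)$. If $a<b$, let $g_j$ be the point of $[a,b]$ nearest to $g(Z^j)$. Then
$$\begin{aligned}\sqrt a(\sqrt b-\sqrt a)&=\sqrt a(\sqrt{g_0}-\sqrt a)+\sqrt a(\sqrt b-\sqrt{g_1})+\sqrt a(\sqrt{g_1}-\sqrt{g_0})\\&\le W_-(Z^0)+W_+(Z^1)+\tfrac12|g(Z^1)-g(Z^0)|.\end{aligned}$$
Insert these three bounds in (4.2), use $(y+y')^2\le(1+\eta)y^2+(2/\eta)y'^2$, and apply (4.1). The two terms involving $R$ have total weight $\alpha+(1-\alpha)=1$, which gives the lemma. □

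We now prove Proposition 4.1. Condition on a typical $X=x$. For balanced $x'$,
$$P_x\big(w(x')\ge w(x)\big)\le\sqrt{\pi(x')/\pi(x)}\ e^{-d(x,x')^2},\qquad \pi(x')/\pi(x)=e^{O(n^{0.9})}.\tag{4.3}$$
Let $s=\operatorname{dist}(x,x')$, and fix $\delta\in(0,1/2)$ with $H(\delta)=H(\rho)/2000$.

**Case 1: When $1\le s\le n^{0.9}$ and $I/\log n\to\infty$.** There are at most $2n^s$ such labelings for each $s$. The prior ratio is at most $\rho^{-s}$, and $d^2\ge0.24sB$. Their total contribution is $n^{-\omega(1)}$.

**Case 2: When $n^{0.9}<s\le\delta n$.** We have $B\ge0.49\log n$ and $B\ge kH/(2\rho)$. So Lemma 4.3 gives
$$d^2\ge\min\{0.11\,s\log n,\ Hn/1000\}.$$
The number of labelings is at most $2\binom ns\le2\min\{(en^{0.1})^s,\ e^{Hn/2000}\}$. By (4.3), the contribution is $n^{-\omega(1)}$.

**Case 3: When $s>\delta n$ and $k\le\sqrt{\log n}$.** Here $d^2=\Omega(n\sqrt{\log n})$, so a union bound over $2^n$ labelings suffices.

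**Case 4: When $s>\delta n$ and $k>\sqrt{\log n}$.** Group the labelings $x'$ by their counts $(n_{ab})$. There are $O(n^2)$ classes, each of size at most $e^{nH+o(n)}$. Fix a class $\mathcal C$.

Let $(\zeta,\zeta')$ be the patterns of $x$ and of $x'\in\mathcal C$ on a uniformly random ordered $k$-tuple. Their joint law depends only on $\mathcal C$, and both marginals are $(1+o(1))\mu$ pointwise. Define
$$K(z,z')=\mathbb P(\zeta'=z'\mid\zeta=z),\qquad G(z)=\sum_{z'}K(z,z')F(z'),$$
$$\mathcal E=1-\mathbb E\int F(\zeta)G(\zeta),\qquad \mathcal J=\mathcal E+\mathbb E\int F(\zeta)\Big(\sqrt{F(\zeta)}-\sqrt{G(\zeta)}\Big)^2 .$$

**Claim.** $\binom nk\mathcal J\ge(1-o(1))\rho nI/k$.

*Proof of Claim.* Define $\theta$ by $n_{10}=\theta(1-\rho)|x|$. Let $K_0$ be the Markov kernel that independently changes each $1$ to $0$ with probability $\theta(1-\rho)$, and each $0$ to $1$ with probability $\theta\rho$. Since $x$ and $x'$ are balanced, $n_{01}/(n-|x|)=\theta\rho+O(n^{-0.1})$. Coupling one coordinate at a time, the rows of $K$ and $K_0$ are within total variation distance $O(kn^{-0.1})=o(1)$.

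Write $\|f\|^2=\mathbb E_\mu\int f^2$. Let $f_j$ be the degree-$j$ part of $f$ in the $\rho$-biased Fourier expansion in $z$ [12, Chapter 8]. Computing on the basis functions gives
$$K_0f_j=\lambda^jf_j\quad\text{with }\lambda=1-\theta,\qquad \int\mathcal D(f)=\frac1{k\rho(1-\rho)}\sum_j j\|f_j\|^2.\tag{4.4}$$

The Hamming distance between $x$ and $x'$ is $2\theta\rho(1-\rho)n+o(n)$, and it lies in $[\delta n,(1-\delta)n]$. Thus $\theta\ge\delta$. If $\rho=1/2$, then $\theta\le2-\delta$, and otherwise $\theta\le1/(1-\rho)<2$. So $|\lambda|\le\lambda_0$ for a constant $\lambda_0<1$.

Let $F^\circ=F-\mathbb E_\mu F$ and $\mathcal V=\|F^\circ\|^2$. By the Cauchy–Schwarz inequality in each row,
$$\|G-K_0F\|^2=\|(K-K_0)F^\circ\|^2\le o(1)\,\mathbb E_\mu\sum_{z'}(K+K_0)(Z,z')\int F^\circ(z')^2=o(\mathcal V).\tag{4.5}$$
We have $\mathcal E=\frac12\mathbb E\int\big(F^\circ(\zeta)-F^\circ(\zeta')\big)^2$. Expanding the square, and using (4.5) and the marginals of $\zeta,\zeta'$, we get
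$$\mathcal E=\sum_{j\ge1}(1-\lambda^j)\|F_j\|^2+o(\mathcal V).$$
In particular $\mathcal V=O(\mathcal E)$.

Let $\ell=\sum_{j\le\sqrt k}F_j$. Since $k\to\infty$, the last display gives $\|F-\ell\|^2\le(1+o(1))\mathcal E$. By (4.4), (4.5) and $\sup_j j\lambda_0^{2j}<\infty$, both $\int\mathcal D(\ell)$ and $\int\mathcal D(G)$ are $o(\mathcal V)$.

Apply Lemma 4.4 to $(F,G,\ell)$ at each output value and integrate. For every fixed $\eta$, uniformly in $\alpha$,
$$I(\alpha)/N\le(1+\eta+o(1))\,\mathcal J/\rho.$$
The claim follows, since $\binom nk=nN/k$. □

By the hypothesis on $I$, we conclude that $\binom nk\mathcal J\ge(1+\epsilon/2)nH$.

Let $\mathcal G(y)=\prod_eG(x[e])(y_e)$. The kernel $K$ is invariant under simultaneous permutations of coordinates, so the integrals below do not depend on how $e$ is ordered. For $x'\in\mathcal C$, the density $P_{x'}$ vanishes wherever $\mathcal G$ does, and we put $0/0=0$. The AM–GM inequality over the edges gives
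$$\mathbb E_x\frac{\sqrt{P_{x'}}}{\mathcal G}=\prod_e\int\frac{F(x[e])^2F(x'[e])}{G(x[e])}\le\Big(\mathbb E\int\frac{F(\zeta)^2F(\zeta')}{G(\zeta)}\Big)^{\binom nk}\le1.$$
Next, $\mathcal J=2-2\,\mathbb E\int F(\zeta)^{3/2}G(\zeta)^{1/2}$. So $t\le e^{t-1}$ gives
$$\mathbb E_x\Big(\frac{\mathcal G}{\sqrt{P_x}}\Big)^{1/2}=\prod_e\int F(x[e])^{3/2}G(x[e])^{1/2}\le\exp\Big(-\frac12\binom nk\mathcal J\Big).$$
By Markov's inequality, with probability $1-e^{-\Omega(n)}$ we have both
$$\sum_{x'\in\mathcal C}\frac{\sqrt{P_{x'}}}{\mathcal G}\le e^{(1+\epsilon/8)nH}\qquad\text{and}\qquad\frac{\mathcal G}{\sqrt{P_x}}\le e^{-(1+3\epsilon/8)nH}.$$
On this event, $P_{x'}/P_x\le e^{-\epsilon nH/2}$ for all $x'\in\mathcal C$. The prior ratio is $e^{o(n)}$, so $\hat x\notin\mathcal C$. A union bound over the classes completes the proof of Proposition 4.1. □

### 4.2 Near labelings: Proof of Proposition 4.2

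Condition on a typical $X=x$, and let $S\subseteq V$ have size $s$ with $1\le s\le n^{0.9}$. We must exclude $x'=x^S$ (*type A*) and, when $\rho=1/2$, also $x'=\bar x^S$ (*type B*).

Suppose $\Gamma>n^{0.95}$. For type B, the edges avoiding $S$ give $d(x,x')^2\ge(1-o(1))\Gamma$, by the two facts of Section 2. There are $e^{O(n^{0.9}\log n)}$ sets $S$, so type B contributes $n^{-\omega(1)}$. **For type B we may therefore assume $\Gamma\le n^{0.95}$.**

Let $\mathcal B$ be the set of observations for which $\hat x=x'$ and $M_r<-\gamma$. Let $\widetilde{\mathbb P}$ be the product probability measure with density proportional to $\sqrt{P_xP_{x'}}$. Since $w(x')\ge w(x)$ on $\mathcal B$,
$$P_x(\mathcal B)\le\rho^{-s}\,e^{-d(x,x')^2}\,\widetilde{\mathbb P}(\mathcal B).\tag{4.6}$$

**Lemma 4.5.** *In both types, $d(x,x')^2\ge(1-o(1))sB$. For each fixed $\beta\in(0,0.1)$,*
$$\widetilde{\mathbb P}(\mathcal B)\le\begin{cases}2e^s\,(s/n^{1-\beta})^{(\frac r{r+1}-\beta)s}&\text{in type A},\\ 2e^s\,n^{-0.009s}&\text{in type B}.\end{cases}$$

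**Lemma 4.6.** *If $\rho=1/2$, $\Gamma\le n^{0.95}$ and $I=O(\log n)$, then $B=I-o(\log n)$.*

These lemmas imply the proposition. In type A, $\mathcal B$ is empty for $s\le r$. Summing (4.6) over $S$ with $\binom ns\le(en/s)^s$ gives, for small $\beta$,
$$\sum_{s\ge r+1}\Big(n^{\frac1{r+1}+2\beta+o(1)}e^{-B}\Big)^s\le n^{1+6\beta+o(1)}e^{-(r+1)B}.$$
Here $\beta$ can be taken arbitrarily small. In type B the sum is at most
$$\sum_{s\ge1}\big(n^{0.991+o(1)}e^{-I}\big)^s=o(n^{0.995}e^{-I}).$$

#### Proof of Lemma 4.5

**Step 1: Edge sums.** For an edge $e$ meeting $S$, let $j_e=|e\cap S|$ and
$$D_e=\max_{A,A'\subseteq e\cap S}h(x^A[e],x^{A'}[e]).$$
Put $\Delta_e=0$ in type A, and $\Delta_e=\max_{A\subseteq e\cap S}h(x^A[e],\bar x^A[e])$ in type B. By the triangle inequality,
$$D_e\le j_e^2\sum_{A\subseteq e\cap S}\ \sum_{v\in e\cap S}h\big(x^A[e],x^{A\triangle\{v\}}[e]\big).$$
All the labelings $x^A$ are balanced, and $S$ has at most $s^j$ subsets of size $j$. So Lemma 2.1(b,c) yields
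$$\sum_{j_e=j}D_e\le CsB(4\kappa s)^{j-1},\qquad\sum_{j_e=j}\Delta_e\le Cs\frac{k\Gamma}n(4\kappa s)^{j-1}.\tag{4.7}$$

Restrict to the edges with $j_e=1$. Lemma 2.1(a), the triangle inequality and (4.7) give $d(x,x')\ge\sqrt{(1-o(1))sB}-o(\sqrt s)$. This is the first assertion.

Define $\omega_e=\sqrt{(\Delta_e+D_e\mathbf 1_{j_e\ge2})(\Delta_e+D_e)}$. By (4.7) and the Cauchy–Schwarz inequality,
$$\sum_{j_e=1}\omega_e\le sn^{-0.02},\qquad\sum_{j_e=j}\omega_e\le Cs(\log n)(4\kappa s)^{j-1}\quad(j\ge2).\tag{4.8}$$
In type A the first sum is zero. Note that $\kappa s\le n^{-0.1+o(1)}$.

**Step 2: Interaction terms.** For $T\subseteq S$ with $1\le|T|\le r$, and for $e$ meeting $T$, set
$$u_{e,T}=\log\frac{q_{x^T[e]}}{q_{x'[e]}}(Y_e),\qquad u'_{e,T}=\log\frac{q_{x'^T[e]}}{q_{x[e]}}(Y_e).$$
On $\mathcal B$ we have $w(x^T)<e^{-\gamma}w(x)$. We also have $w(x'^T)\le w(x')$, because $x'^T$ is balanced. When we multiply these inequalities, the priors cancel. Thus on $\mathcal B$, for every such $T$,
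$$\sum_{e\cap T\ne\emptyset}(u_{e,T}+u'_{e,T})<-\gamma.\tag{4.9}$$

Let $\eta=1/(k\log^2n)$. For $u$ equal to $u_{e,T}$ or $u'_{e,T}$, let $\bar u=u$ if $|u|\le\eta$, and $\bar u=0$ otherwise. We claim that
$$\widetilde{\mathbb P}(|u|>\eta)+|\widetilde{\mathbb E}\,\bar u|+\widetilde{\mathbb E}\,\bar u^2\le C\eta^{-2}\omega_e.\tag{4.10}$$

Write $u=2\log(b/a)$, where $a$ and $b$ are the square roots of the two densities. Here $a$ is one of $F(x[e])$ and $F(x'[e])$. Let $a'$ be the other. By Lemma 2.1(d), $Y_e$ has density $(1+o(1))aa'$ under $\widetilde{\mathbb P}$. By the triangle inequality,
$$\|a-b\|_2\big(\|a-b\|_2+\|a-a'\|_2\big)\le C\omega_e .$$

Let $\Omega=\{a>0,\ |u|\le\eta\}$. Off $\Omega$, we have $\max(a,b)\le3|a-b|/\eta$. On $\Omega$, we have $a|u|\le C|a-b|$ and $a^2u=b^2-a^2+O((a-b)^2)$. Moreover $\int_\Omega(b^2-a^2)=-\int_{\Omega^c}(b^2-a^2)$. Therefore
$$\int_{\Omega^c}a^2+\Big|\int_\Omega a^2u\Big|+\int_\Omega a^2u^2\le C\eta^{-2}\|a-b\|_2^2.$$
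By the Cauchy–Schwarz inequality, replacing $a^2$ by $aa'$ changes each integral by at most $C\eta^{-1}\|a-b\|_2\|a-a'\|_2$. This proves (4.10).

Call $e$ *strong* if $|u_{e,T}|>\eta$ or $|u'_{e,T}|>\eta$ for some $T$. These variables depend on $T$ only through $T\cap e$, which takes at most $k^2$ values. So under $\widetilde{\mathbb P}$ the edges are strong independently, with probabilities at most $n^{o(1)}\omega_e$.

We define *isolated* sets as follows.

- In type A, join two vertices of $S$ if a strong edge contains both. The isolated sets are the components of size at most $r$.
- In type B, the isolated sets are the singletons of $S$ that lie in no strong edge.

If $T$ is isolated, truncation does not change the sum in (4.9). Indeed, an edge meeting $T$ can be strong only in type A and only if $e\cap S\subseteq T$, and then $u_{e,T}=u'_{e,T}=0$.

**Step 3: Many isolated sets.** Let $m=\lceil\beta s\rceil$. Fix a family of $m$ disjoint nonempty subsets of $S$, each of size at most $r$. Let $\xi_e$ be the sum of $\bar u_{e,T}+\bar u'_{e,T}$ over the members $T$ that meet $e$. It has at most $2k$ terms, so $|\xi_e|\log^2n\le2$.

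Using $e^{-t}\le1-t+2t^2$ for $|t|\le2$, together with (4.10) and (4.8),
$$\widetilde{\mathbb E}\exp\Big(-\log^2n\sum_e\xi_e\Big)\le\exp\Big(n^{o(1)}\sum_e\omega_e\Big)\le e^s.$$
If $\mathcal B$ occurs and all members of the family are isolated, then $\sum_e\xi_e<-\gamma m$. There are at most $n^{2m}$ families. Hence
$$\widetilde{\mathbb P}(\mathcal B,\ \text{at least }\beta s\text{ isolated sets})\le n^{2m}e^{s-\gamma m\log^2n}\le e^{-\frac12\beta\gamma s\log^2n}.\tag{4.11}$$

**Step 4: Few isolated sets.** Suppose there are fewer than $\beta s$ isolated sets. In type A there are then at most $\beta s+s/(r+1)$ components, so
$$\sum_{e\text{ strong}}(j_e-1)\ge\Big(\frac r{r+1}-\beta\Big)s.$$
Take $t=n^{1-\beta}/s\ge1$. By (4.8),
$$\widetilde{\mathbb E}\prod_{e\text{ strong}}t^{j_e-1}\le\exp\Big(sn^{o(1)}\sum_{j\ge2}(4\kappa st)^{j-1}\Big)\le e^s.$$
Markov's inequality bounds the probability of this case by $e^st^{-(\frac r{r+1}-\beta)s}$.

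In type B we have $\sum_{e\text{ strong}}j_e\ge0.9s$. With $t=n^{0.01}$, (4.8) gives $\widetilde{\mathbb E}\prod_{e\text{ strong}}t^{j_e}\le e^s$. The probability is then at most $e^sn^{-0.009s}$.

Both bounds exceed the right side of (4.11), which proves the lemma. □

#### Proof of Lemma 4.6

Let $\Psi(a,b)=a^2-b^2-2ab\log(a/b)$, extended continuously to $a,b\ge0$. By concavity in $\alpha$,
$$c_\alpha(a^2,b^2)\le\tfrac12(a-b)^2+(\alpha-\tfrac12)\Psi(a,b).$$
Taking $a=F(Z^0)$ and $b=F(Z^1)$, we get $I\le B+\frac12N\big|\mathbb E\int\Psi(a,b)\big|$.

The function $\Psi$ is homogeneous of degree two and vanishes to third order at $a=b>0$. Hence $\Psi(a,b)=(a-b)^2\psi\big(\frac a{a+b}\big)$ with $\psi$ continuous on $[0,1]$. It follows that for each $\eta>0$,
$$|\Psi(a,b)-\Psi(a',b')|\le\eta(a-b)^2+C_\eta\big((a-a')^2+(b-b')^2\big).$$
To see this, use uniform continuity of $\psi$ when $|a-a'|+|b-b'|$ is at most a sufficiently small multiple of $|a-b|$. Otherwise use boundedness of $\psi$.

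Take $a'=F(\overline{Z^0})$ and $b'=F(\overline{Z^1})$. The pair $(\overline{Z^1},\overline{Z^0})$ has the law of $(Z^0,Z^1)$, and $\Psi$ is antisymmetric. So $\mathbb E\int\Psi(a',b')=-\mathbb E\int\Psi(a,b)$, and
$$2N\Big|\mathbb E\int\Psi(a,b)\Big|\le2\eta B+4C_\eta k\Gamma/n.$$
The last term is $o(1)$, and $\eta$ is arbitrary. □

## 5 Limitation of amplification: Proof of Theorem 1.3

For the independent-set kernel, $I(\alpha)=N\rho^{k-1}(1-(1-p)^\alpha)$, so $I=N\rho^{k-1}p$. In all three parts $p\to0$, by (2.1).

View $Y$ as a hypergraph, and let $R$ be the law under which each edge is present independently with probability $p$. Then
$$P_x(y)=R(y)\,(1-p)^{-\binom{|x|}k}\,\mathbf 1\{\text{no edge of }y\text{ has only ones under }x\}.\tag{5.1}$$

**Part 1.** For typical $x$ we have $\pi(x)=e^{-nH+o(n)}$ and
$$-\binom{|x|}k\log(1-p)=(1+o(1))\frac{\rho nI}k\le(1-\epsilon+o(1))nH.$$
Thus $\pi(x)P_x(y)\le e^{-\epsilon nH+o(n)}R(y)$. For each $y$, an estimator is correct for at most two labelings. Its success probability is therefore at most $o(1)+2e^{-\epsilon nH+o(n)}$.

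**Part 2.** We have $I\le\frac{1+\epsilon/2}{1+\epsilon}\,kH/\rho$, so recovery is impossible by Part 1.

Condition on a typical $x$. If $T$ contains only ones, then (5.1) gives $L_T\le-(1-o(1))I$.

For a vertex $u$ with label $0$, call a present edge a *witness* if it consists of $u$ and $k-1$ ones. Fix $v\ne u$. With probability $e^{-(1+o(1))I}$, no witness avoids $v$. Independently, with probability at most $2\kappa I$, some witness contains $v$. So the probability that $u$ has no witness, or that all its witnesses share another vertex, is at most
$$(1+2n\kappa I)\,e^{-(1+o(1))I}=n^{-1-\epsilon/2+o(1)}.$$
With probability $1-o(1)$ this happens for no $u$. Then $L_T=-\infty$ for every $T$ of size at most two that contains a zero. Hence $\mathbb P(M_2\ge-\gamma)\to0$.

**Part 3.** With high probability $|X|=\rho n+O(n^{0.6})$, and then
$$(1-p)^{|X|}=\frac{1+o(1)}{n\sqrt{\log n}}.$$
So with high probability every zero has a neighbor among the ones. As in Part 2, this gives $\mathbb P(M_1\ge-\gamma)\to0$.

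On the other hand, given $X$, the number of zeros with exactly one such neighbor is binomial with mean $\Theta(\sqrt{\log n})$. Such a vertex can replace its neighbor in the independent set, an exchange that is also noted in [16]. The exchange preserves the number of ones, so by (5.1) it preserves the posterior mass.

The posterior mass of $X$ therefore tends to zero in probability. Recovery is impossible, as in the proof of Theorem 1.1(1). □

## 6 Discussion

For two labels and $k\le(1-\epsilon)k_*$, exact recovery is decided by flips of one or two vertices, for every exchangeable kernel. For $(1+\epsilon)k_*\le k\le n^{o(1)}$, a local exponent of $(1+\epsilon)kH(\rho)/\rho$ always suffices. The independent-set kernel needs that much, to first order.

Three questions remain.

- Above $k_*$ we determine the worst-case threshold, but not the threshold of each kernel.
- We do not determine the critical arity for three or more labels.
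- Our estimator is an exhaustive search. Efficient algorithms are known for many block models [4, 8, 15], and it is natural to ask which general kernels admit them.
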